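# Offline Contextual Bandits with Covariate Shift at Every Smoothness Level: The Cost of the Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned from logged data is often deployed on a population that differs from the one in the logs, and the logs may reliably contain only the best action. Fan, Han, Lv, Xu and Zhou studied this problem under a transfer exponent $\alpha$ and optimal-action coverage $\zeta$. For $\beta$-Hölder rewards on $[0,1]^d$ with $\beta\le1$, they obtained the rate $(\zeta n)^{-\beta/(2\beta+d+\alpha)}$ up to logarithmic factors. We prove that for every $\beta>0$, every fixed number of arms and every $\zeta\le1/2$, the minimax sub-optimality is
$$\Theta\Big((\zeta n)^{-\frac{\beta}{2\beta+d+\max\{\alpha,\ \alpha\beta-1\}}}\Big),$$
with no logarithmic factor and no assumption on densities or on the shape of the decision regions. The exponent changes form at $\alpha(\beta-1)=1$. Beyond this point, the hardest targets lie along a decision boundary, where an arm is observed on one side only. We also determine the rate under a margin condition. A pessimistic algorithm attains these rates. At a logarithmic cost, it needs neither $\alpha$ nor $\zeta$, and its guarantee holds for all targets simultaneously.

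## 1 Introduction

In medicine, advertising and pricing, decision rules often have to be learned from existing records. Two difficulties then arise together. First, the records come from a decision maker who may have avoided inferior actions. Pessimistic methods address this by requiring data only on good actions [12, 16, 11]. Second, the population may change before deployment. The transfer exponent of Kpotufe and Martinet [14] measures such a change without requiring a density ratio.

The closest work to ours is that of Fan et al. [7], who treat both difficulties. Their main theorem gives the rate $(\zeta n)^{-\beta/(2\beta+d+\alpha)}$, up to logarithms, for two arms and smoothness $\beta\le1$. The same smoothness restriction appears in covariate-shift theorems for classification [14], for regression [15, 21], and for bandits whose logs explore every arm [5]. Higher smoothness has been treated under additional regularity. Wang, Deb and Mukherjee [19] assume a source density that is positive near the point of interest. For online bandits, Hu, Kallus and Mao [10] assume a regular density and regular optimal decision regions.

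This paper determines the minimax rate for all $\beta>0$ without such regularity. For $\beta\le1$, it closes the logarithmic gap in [7]. For $\beta>1$, it gives a polynomially faster rate than their theorem provides. It also shows that their formula extends exactly as far as $\alpha(\beta-1)\le1$. Past that threshold, $\alpha$ must be replaced by $\alpha\beta-1$.

The new exponent comes from the interaction of the two difficulties. To reach accuracy $\epsilon$, a regression method pools observations over a distance $\epsilon^{1/\beta}$. An arm that is better by $\epsilon$, however, may stop being optimal, and hence stop being logged, within the much shorter distance $\epsilon$. Covariate shift allows the target to concentrate in this thin layer. Example 1 gives a fixed source and target for which this effect alone changes the exponent. The main step in our upper bound is a packing inequality (Lemma 3), which shows that no arrangement of decision boundaries and source mass is worse than these layers and the classical hard instance.

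## 2 Problem Setup and Assumptions

Let $\mathcal X=[0,1]^d$ and $\mathcal A=\{0,\dots,K-1\}$, with $K\ge2$ fixed. We write $\|\cdot\|$ for the maximum norm and $\mathcal B(x,h)$ for its closed balls. Arm $a$ has mean reward $f_a:\mathcal X\to\mathbb R$ and gap $\Delta_a(x)\equiv\max_bf_b(x)-f_a(x)$.

The data $\mathcal D_n=\{(X_t,a_t,Y_t)\}_{t\in[n]}$ are i.i.d., with $X_t\sim P$ and $a_t\sim\pi_{\rm off}(\cdot\mid X_t)$. Put $\mathcal I_a\equiv\{t:a_t=a\}$. A learned policy $\widehat\pi$ is evaluated under a target distribution $Q$ by
$$\mathrm{SubOpt}(\widehat\pi;Q)\equiv\mathbb E_{x\sim Q}\big[\Delta_{\widehat\pi(x)}(x)\big].$$

**Definition 1 (Transfer Exponent [14]).** *For $\alpha\ge0$ and a fixed $C_\alpha\in(0,1]$, we write $\kappa(P,Q)\le\alpha$ if*
$$P(\mathcal B(x,h))\ge C_\alpha h^\alpha Q(\mathcal B(x,h))\qquad\text{for all }x\in\mathrm{supp}(Q),\ h\in(0,1].$$

**Connection to Regression under Covariate Shift.** When every arm is logged everywhere, one can regress each reward on the full source population. The next example shows that optimal-action coverage can be polynomially worse. We write $x^{(1)}$ for the first coordinate of $x$.

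**Example 1 (A Target on the Decision Boundary).** *Let $K=2$, $\beta>1$, $\alpha>0$ and $\zeta\le1/2$. Let $P$ have density $\alpha(x^{(1)})^{\alpha-1}$, and let $Q$ be uniform on the face $\{x^{(1)}=0\}$. Then $\kappa(P,Q)\le\alpha$. Under Assumptions 1–3 below, the minimax sub-optimality for this pair is*
$$\Omega\big((\zeta n)^{-\frac{\beta}{2\beta+d-1+\alpha\beta}}\big).$$
*If both arms have propensity at least $\zeta$ everywhere, then $\widetilde{\mathcal O}\big((\zeta n)^{-\frac{\beta}{2\beta+d-1+\alpha}}\big)$ is attainable.*

The proof is in Appendix C. The effect is present even for the uniform source, which is the case $\alpha=1$. There, the two rates approach $(\zeta n)^{-1/3}$ and $(\zeta n)^{-1/2}$ as $\beta$ grows.

We now state the assumptions. Let $\ell\equiv\lceil\beta\rceil-1$. Let $\mathcal H$ consist of the functions $g\in C^\ell(\mathcal X)$ such that $|\partial^\nu g|\le1$ for $|\nu|\le\ell$, and $|\partial^\nu g(x)-\partial^\nu g(y)|\le\|x-y\|^{\beta-\ell}$ for $|\nu|=\ell$. This class is convex, symmetric and compact in the uniform norm.

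**Assumption 1 (Unconfounded Noise).** *For some $\sigma>0$ and all $s\in\mathbb R$, $\ \mathbb E[e^{s(Y_t-f_{a_t}(X_t))}\mid X_t,a_t]\le e^{\sigma^2s^2/2}$.*

**Assumption 2 (Policy Coverage).** *There is a measurable $a^*(x)\in\arg\max_af_a(x)$ with $\pi_{\rm off}(a^*(x)\mid x)\ge\zeta$ for all $x$.*

**Assumption 3 (Hölder Rewards).** *Every $f_a$ belongs to $\mathcal H$, where $\beta>0$.*

**Assumption 4 (Margin).** *Let $\mathcal M(v)\equiv\{x:0<\Delta_a(x)\le v\text{ for some }a\}$. For some $\gamma\ge0$ and $C_\gamma\ge1$, we have $Q(\mathcal M(v))\le C_\gamma v^\gamma$ for all $v>0$.*

For $K=2$ and $\beta\le1$, Assumptions 1–3 cover the model of [7], after rescaling the rewards so that their Hölder and supremum bounds are at most one. Assumption 4 is the usual margin condition [2]. It is vacuous for $\gamma=0$, which is the setting of [7].

Throughout, $N\equiv\zeta n\ge1$ and $n\ge2$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $K,d,\beta,\sigma,\alpha,C_\alpha,\gamma,C_\gamma$.

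## 3 Main results

Our algorithm estimates each reward by a weighted sum of observations and then acts on lower confidence bounds. Fix a finite grid $G\subset\mathcal X$ and a measurable rounding map $x\mapsto\bar x\in G$ such that $|g(x)-g(\bar x)|\le1/n$ for all $g\in\mathcal H$. A regular grid with $\log|G|\lesssim\log n$ suffices. For $w\in\mathbb R^{\mathcal I_a}$ and an increasing penalty $\psi$, define
$$\mathrm{bias}_a(x,w)\equiv\max_{g\in\mathcal H}\Big|g(x)-\sum_{t\in\mathcal I_a}w_tg(X_t)\Big|,\qquad W_a(x)\equiv\min_w\big\{\mathrm{bias}_a(x,w)+\psi(\sigma\|w\|_2)\big\}.\tag{1}$$

> **Algorithm 1** Minimax-weight Lower Confidence Bound (MW-LCB)
>
> **Require:** dataset $\mathcal D_n$, smoothness $\beta$, noise level $\sigma$, penalty $\psi$
>
> 1. For each $y\in G$ and $a\in\mathcal A$, let $w^{a,y}$ be the minimizer of least Euclidean norm in the definition of $W_a(y)$.
> 2. Set $\widehat f_a(y)\leftarrow\sum_{t\in\mathcal I_a}w_t^{a,y}Y_t$ and $f_a^{\rm LCB}(y)\leftarrow\widehat f_a(y)-W_a(y)$.
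> 3. **Return** $\widehat\pi(x)\leftarrow\arg\max_af_a^{\rm LCB}(\bar x)$, breaking ties by index.

**Minimax Weights for Non-Parametric Regression.** The weights in (1) follow the minimax linear approach of Donoho [6]; see also [1]. They remain meaningful when local polynomial design matrices are singular. Extrapolation through smoothness is also used for off-policy evaluation in [13].

We use two penalties:
$$\psi_\eta(s)\equiv s^2/\eta,\qquad\psi_{\rm ad}(s)\equiv s\sqrt{2u_n},\quad\text{where }u_n\equiv\log(2K|G|n^2).$$

**Lemma 1.** *Suppose Assumptions 1 and 3 hold, and let $\xi(y)\equiv\max_a\big(|\widehat f_a(y)-f_a(y)|-W_a(y)\big)_+$.*

- *With $\psi_\eta$, we have $\mathbb P(\xi(y)>v)\le2Ke^{-2v/\eta}$ for all $y\in G$ and $v>0$.*
- *With $\psi_{\rm ad}$, the function $\xi$ vanishes on $G$ with probability at least $1-n^{-2}$.*

**Pessimistic Decision Making via LCB.** The loss of the algorithm at $x$ is controlled by the width $W_a(x)$ of any nearly optimal arm. Bounding the target mass on which all these widths are large gives our main result. Define
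$$D\equiv\frac{d+\max\{\alpha,\alpha\beta-1\}}{\beta},\qquad\mathsf r\equiv\frac{1+\gamma}{2+\gamma+D}=\frac{\beta(1+\gamma)}{(2+\gamma)\beta+d+\max\{\alpha,\alpha\beta-1\}}.$$

**Theorem 1.** *Let $\beta>0$ and $\alpha,\gamma\ge0$.*

*(a) Suppose Assumptions 1–4 hold and $\kappa(P,Q)\le\alpha$. Algorithm 1 with $\psi_\eta$ and $\eta=(\zeta n)^{-1/(2+\gamma+D)}$ satisfies*
$$\mathbb E\,\mathrm{SubOpt}(\widehat\pi;Q)\le C(\zeta n)^{-\mathsf r}.$$

*(b) Suppose Assumptions 1–3 hold. With probability at least $1-2n^{-2}$, Algorithm 1 with $\psi_{\rm ad}$ satisfies*
$$\mathrm{SubOpt}(\widehat\pi;Q)\le C\Big(\frac{\log n}{\zeta n}\Big)^{\mathsf r}$$
*simultaneously for all $Q,\alpha,\gamma$ such that $\kappa(P,Q)\le\alpha$ and Assumption 4 holds.*

*(c) Let $\zeta\le1/2$. For every learner, even one that knows $P$, $Q$ and $\pi_{\rm off}$, some instance satisfying Assumptions 1–4 and $\kappa(P,Q)\le\alpha$ has*
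$$\mathbb E\,\mathrm{SubOpt}(\widehat\pi;Q)\ge c(\zeta n)^{-\mathsf r}.$$

Parts (a) and (c) match up to constants, including at the transition $\alpha(\beta-1)=1$. Taking $\gamma=0$ gives the rate in the abstract. For $\beta\le1$, the exponent agrees with the source-only classification exponent of [14] under their bounded covering number condition.

The algorithm in (b) uses none of $\zeta,\alpha,\gamma,P,Q$. Since $Q$ may be chosen after seeing $\widehat\pi$, part (b) also bounds the worst-case objective $\sup_{Q:\kappa(P,Q)\le\alpha}\mathrm{SubOpt}(\widehat\pi;Q)$ discussed in [7]. We do not know whether its logarithm is necessary. As in [7], $\beta$ is assumed known.

The condition $\zeta\le1/2$ in (c) cannot be dropped. The lower bound of [7] needs it too, because above $1/2$ the logged actions themselves identify the best arm (Remark 1 in Appendix C).

For computation, the maximum over $\mathcal H$ in (1) may be replaced by a maximum over Taylor coefficients at the sample points and at $x$, subject to Whitney's compatibility inequalities. This is a linear program with $O(n^2)$ constraints. By Whitney's extension theorem [17, Chapter VI, Theorem 4], its value lies between $\mathrm{bias}_a$ and $C\,\mathrm{bias}_a$, so only the constants in Theorem 1 change.

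## A A Packing Inequality for Smooth Functions

For $h\in\{1,\frac12,\frac14,\dots\}$, an *$h$-cell* is a closed dyadic cube $J\subset\mathcal X$ of side $h$. Let $x_J$ be its center, and let $J^*$ be the box of points of $\mathcal X$ within distance $h$ of $J$. Write $\mathrm{Lip}(g;J^*)$ for the Lipschitz constant of $g$ on $J^*$.

In this appendix $\beta>1$, a number $\Lambda\ge1$ is fixed, and constants depend only on $d,\beta,\Lambda$. For $g\in\mathcal H$, define
$$M_j(g,x)\equiv\max_{|\nu|=j}|\partial^\nu g(x)|,\qquad\rho(g,x)\equiv\max_{1\le j\le\ell}M_j(g,x)^{1/(\beta-j)}\le1.$$
With $\rho=\rho(g,x)$, $s=\|y-x\|$ and $1\le|\nu|=j\le\ell$, Taylor's theorem gives
$$|\partial^\nu g(y)-\partial^\nu g(x)|\le C\sum_{i=j+1}^{\ell}\rho^{\beta-i}s^{i-j}+Cs^{\beta-j}\le Cs^{\beta-\ell}(\rho+s)^{\ell-j}.\tag{2}$$

Scale functions of this kind go back to [8]. Lemma 2 is a covering version of Yomdin's principle that an almost polynomial function has a hypersurface-like zero set [20]. Related one-dimensional derivative bounds appear in [9].

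**Lemma 2.** *There is $\theta\in(0,1/2]$ with the following property. Let $g\in\mathcal H$, let $I$ be a dyadic cube of side $r\ge h$, and suppose $r\le\theta\rho(g,x)$ for some $x\in I$. Then at most $C(r/h)^{d-1}$ of the $h$-cells $J\subset I$ satisfy $\min_{J^*}|g|\le\Lambda h^\beta$.*

*Proof.* Let the order $q$ attain the maximum in $\rho=\rho(g,x)$, and put $\lambda=\rho^{\beta-q}=M_q(g,x)$. The box $\Omega=\mathcal X\cap\mathcal B(x,2r)$ contains $J^*$ for every $J\subset I$. Write $\partial_v=v\cdot\nabla$.

*Step 1: choice of directions.* The map $v\mapsto\partial_v^qg(x)$ is a homogeneous polynomial whose largest coefficient is of order $\lambda$. Hence its modulus is at least $c\lambda$ at some $v_0$ with $\|v_0\|=1$, and its gradient is $O(\lambda)$ on $\{\|v\|\le2\}$. Take
$$V=v_0+c_0\{0,\dots,\ell\}^d$$
with $c_0>0$ a small constant. By (2), for small enough $\theta$,
$$M_q(g,z)\le2\lambda,\qquad c\lambda\le|\partial_v^qg(z)|\le C\lambda\qquad(z\in\Omega,\ v\in V).\tag{3}$$
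Polynomial interpolation on the grid $V$ also gives
$$M_j(g,z)\le C\max_{v\in V}|\partial_v^jg(z)|\qquad(1\le j\le\ell).\tag{4}$$

*Step 2: a bound along lines.* Fix $v\in V$, and consider $\phi(t)=g(z+tv)$ on the interval where $z+tv\in\Omega$. By (3) and Rolle's theorem, $\phi^{(j)}$ has at most $q-j$ zeros. Let $b(t)$ be the distance from $t$ to the set formed by the two endpoints and the zeros of $\phi,\dots,\phi^{(q-1)}$. This set has at most $C$ points. We claim that
$$b(t)\,|\phi^{(j)}(t)|\le C|\phi^{(j-1)}(t)|\qquad(1\le j\le q).\tag{5}$$

We use downward induction on $j$, with the hypothesis that $|\phi^{(j)}(s)|\ge c|\phi^{(j)}(t)|$ whenever $b(t)>0$ and $|s-t|\le b(t)/2$. For $j=q$, this follows from (3).

On this interval, neither $\phi^{(j-1)}$ nor $\phi^{(j)}$ vanishes, so $|\phi^{(j-1)}|$ is monotone. Moving from $t$ by $b(t)/2$ in the decreasing direction lowers it by at least $c|\phi^{(j)}(t)|b(t)/2$ without reaching zero. This proves (5) for $j$.

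Since $b(s)\ge b(t)/2$ on the interval, (5) bounds the logarithmic derivative of $|\phi^{(j-1)}|$ there by $2C/b(t)$ in absolute value. This gives the hypothesis for $j-1$.

*Step 3: counting cells.* For a constant $A\ge1$, let
$$E=\big\{z\in\Omega:\ Ah|\partial_v^jg(z)|>|\partial_v^{j-1}g(z)|\text{ for some }v\in V,\ 1\le j\le q\big\}.$$
By (5), the condition for a given $v$ holds on a set of length at most $CAh$ in each line parallel to $v$. Fubini's theorem gives $\mathrm{vol}(E)\le CAhr^{d-1}$.

Suppose $J\subset I$ contains a point $z\notin E$. By (4) and (3),
$$M_j(g,z)\le C(Ah)^{-j}|g(z)|\quad(1\le j\le q),\qquad\lambda\le C(Ah)^{-q}|g(z)|.$$
Expand $g$ at $z$ to order $q-1$, and bound the remainder using $M_q\le2\lambda$. This yields $|g(y)-g(z)|\le C|g(z)|/A$ for all $y\in J^*$. Moreover, since $\rho\ge h$,
$$|g(z)|\ge cAh^q\rho^{\beta-q}\ge cAh^\beta.$$
For $A$ large enough, it follows that $\min_{J^*}|g|>\Lambda h^\beta$. Every cell counted in the lemma therefore lies in $E$, and there are at most $\mathrm{vol}(E)/h^d$ such cells. □

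The next lemma allows a different function to be steep in each cell. This lets it control degenerate designs as well as decision boundaries.

**Lemma 3 (Packing Inequality).** *Let $\mathcal E$ be a family of $h$-cells and let $\mathcal G\subset\mathcal H$ be nonempty. Suppose $\min_{J^*}|g|\le\Lambda h^\beta$ for all $g\in\mathcal G$ and $J\in\mathcal E$. Then*
$$\sum_{J\in\mathcal E}\ \sup_{g\in\mathcal G}\mathrm{Lip}(g;J^*)^{1/(\beta-1)}\le Ch^{1-d}.$$

*Proof.* Put $\rho_J=\sup_{g\in\mathcal G}\rho(g,x_J)$. By (2), each summand is at most $C(\rho_J+h)$. There are $h^{-d}$ cells, so it suffices to sum $\rho_J$ over $\mathcal E'=\{J\in\mathcal E:\theta\rho_J>h\}$.

For $J\in\mathcal E'$, let $I_J$ be the largest dyadic cube containing $J$ whose side $r_J$ is less than $\theta\rho_J$. Then $\rho_J\le2r_J/\theta$. Some $g\in\mathcal G$ has $r_J\le\theta\rho(g,x_J)$, and this $g$ is small somewhere near every cell of $\mathcal E$. By Lemma 2, $I_J$ contains at most $C(r_J/h)^{d-1}$ cells of $\mathcal E$.

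The maximal cubes among the $I_J$ have disjoint interiors and contain all cells of $\mathcal E'$. If $I$ is maximal and has side $r$, then each $J\in\mathcal E'$ inside $I$ has $r_J\le r$. These cells contribute at most
$$Cr(r/h)^{d-1}=Ch^{1-d}\,\mathrm{vol}(I).$$
Summing over the maximal cubes proves the lemma. □

## B Proofs of the Upper Bounds

### B.1 Concentration

*Proof of Lemma 1.* Condition on all contexts and actions, which determine the weights. The bias of $\widehat f_a(y)$ is at most $\mathrm{bias}_a(y,w^{a,y})$. Its noise is sub-Gaussian with parameter $s=\sigma\|w^{a,y}\|_2$, and we may assume $s>0$. Hence the error exceeds $W_a(y)+v$ with probability at most
$$2\exp\big(-(\psi(s)+v)^2/(2s^2)\big).$$
For $\psi_\eta$, use $(s^2/\eta+v)^2\ge4s^2v/\eta$ and sum over arms. For $\psi_{\rm ad}$, take $v=0$ and sum over $\mathcal A\times G$. □

Let $\mathcal S$ be the class of intersections of an axis-parallel box with a set $\{|p|\ge1\}$, where $p$ is a polynomial of degree at most $\ell$. It contains all boxes, and its VC dimension is bounded in terms of $d$ and $\ell$. Write $N_a(S)\equiv\#\{t\in\mathcal I_a:X_t\in S\}$.

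**Lemma 4.** *Under Assumption 2, for any $u\ge\log(eN)$, with probability at least $1-3e^{-u}$,*
$$N\,P(S\cap\{a^*=a\})\le C\big(N_a(S)+u\big)\qquad\text{for all }S\in\mathcal S,\ a\in\mathcal A.\tag{6}$$

*Proof.* The claim is trivial if $N\le8u$, so assume otherwise. Discard each observation with $a_t\ne a^*(X_t)$. Keep each remaining one independently with probability $\zeta/\pi_{\rm off}(a^*(X_t)\mid X_t)$.

The number kept is $M\sim\mathrm{Bin}(n,\zeta)$. Given $M$, the kept contexts are i.i.d. from $P$. By Chernoff's bounds, $N/2\le M\le2N$ with probability at least $1-2e^{-u}$.

The relative Vapnik–Chervonenkis inequality [4, Theorem 5.1] states the following for a class of sets with shatter function $\mathbb S$ and the empirical measure $P_M$ of $M$ i.i.d. points. With probability at least $1-e^{-u}$, every set $T$ in the class satisfies
$$P(T)-P_M(T)\le2\sqrt{P(T)\big(\log(4\mathbb S(2M))+u\big)/M}.$$
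This implies $MP(T)\le2MP_M(T)+4\log(4\mathbb S(2M))+4u$.

Apply it to the sets $T=S\cap\{a^*=a\}$. Then $MP_M(T)\le N_a(S)$, and Sauer's lemma gives $\log\mathbb S(2M)\lesssim\log(eN)\le u$. □

### B.2 The Target Mass of Unresolved Contexts

For $\epsilon\in(0,1]$ and $k>0$, let
$$\mathcal G_a\equiv\Big\{g\in\mathcal H:\sum_{t\in\mathcal I_a}g(X_t)^2\le k\epsilon^2\Big\}.$$
Call arm $a$ *unresolved at $x$* if $\max_{g\in\mathcal G_a}g(x)\ge\epsilon$. Let $U(\epsilon,k)$ be the set of $x$ at which every arm with $\Delta_a(x)\le\epsilon$ is unresolved. This is a Borel set, because the maximum is continuous in $x$.

**Proposition 1.** *Suppose Assumption 3 and (6) hold. For all $\epsilon\in(0,1]$, all $k>0$ and all $Q$ with $\kappa(P,Q)\le\alpha$,*
$$Q(U(\epsilon,k))\le C\,\frac{k+u}{N}\,\epsilon^{-D}.$$

*Proof.* Let $m$ be the dimension of the space of polynomials of degree at most $\ell$. Set $\tau=\epsilon/(4m)$ and $k'=16m^2k$. Then
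$$N_a(\{|g|\ge\tau\})\le k'\qquad\text{for every }g\in\mathcal G_a.\tag{7}$$

Choose a constant $C_0\ge3$ such that, for every $h$-cell $J$, each $g\in\mathcal H$ is within $C_0h^\beta$ on $J^*$ of its degree-$\ell$ Taylor polynomial at $x_J$. Let $h$ be the largest dyadic number with $C_0h^\beta\le\tau$. Then $h^\beta\asymp\epsilon$, and $\tau\le\Lambda h^\beta$ with $\Lambda=2^\beta C_0$. Call an $h$-cell $J$ *$a$-heavy* if $N_a(J^*)>k'$.

*Step 1: a radius for each cell.* We construct radii $\delta_J\in(0,h]$ such that, whenever $x\in J$, $z\in\mathcal X$ and $\|z-x\|\le\delta_J$:

- (i) $\Delta_{a^*(z)}(x)\le\epsilon$;
- (ii) $|g(z)-g(x)|\le\tau$ if $J$ is $a$-heavy and $g\in\mathcal G_a$.

The radii will also satisfy
$$\sum_J\delta_J^{-\alpha}\le C\epsilon^{-D}.\tag{8}$$

If $\beta\le1$, take $\delta_J=h$. Every function in $\mathcal H$ changes by at most $\tau$ over this distance, so (i) and (ii) hold. The sum in (8) is $h^{-d-\alpha}$, as required.

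Now let $\beta>1$. Define $s_J$ as the supremum of $\mathrm{Lip}(g;J^*)$ over the following functions, with $s_J=0$ if there are none:

- all $g\in\mathcal G_a$, for each arm $a$ such that $J$ is $a$-heavy;
- all $g=(f_a-f_b)/2$ that vanish somewhere in $J^*$.

Put $\delta_J=\min\{h,\tau/s_J\}$. Property (ii) is immediate. For (i), the function $f_{a^*(x)}-f_{a^*(z)}$ is nonnegative at $x$ and nonpositive at $z$. It therefore vanishes in $J^*$, and its value at $x$ is at most $2s_J\delta_J\le\epsilon$.

By (7), each $g\in\mathcal G_a$ has $\min_{J^*}|g|<\tau$ for every $a$-heavy cell $J$. So Lemma 3 applies to $\mathcal G_a$ and the $a$-heavy cells. It also applies to each single function $(f_a-f_b)/2$ and the cells $J$ for which that function has a zero in $J^*$. Adding these bounds gives
$$\sum_Js_J^{1/(\beta-1)}\le Ch^{1-d}.\tag{9}$$

Next,
$$\sum_J\delta_J^{-\alpha}\le h^{-d-\alpha}+Ch^{-\alpha\beta}\sum_Js_J^\alpha.$$
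Let $\chi=\alpha(\beta-1)$. There are two cases.

- If $\chi\ge1$, then $s_J\le d$ and (9) give $\sum_Js_J^\alpha\le Ch^{1-d}$. The second term is at most $Ch^{-(d+\alpha\beta-1)}$.
- If $\chi<1$, then Jensen's inequality over the $h^{-d}$ cells and (9) give $\sum_Js_J^\alpha\le Ch^{-d+\chi}$. The second term is at most $Ch^{-d-\alpha}$.

This proves (8).

*Step 2: coupling target and source.* Fix a cell $J$. Write $\delta=\delta_J$ and $F=U(\epsilon,k)\cap J\cap\mathrm{supp}(Q)$, and assume $Q(F)>0$. Draw $X\sim Q(\cdot\mid F)$, and then $Z\sim P(\cdot\mid\mathcal B(X,\delta))$. Note that $Z\in J^*$.

We use a standard covering argument, as in [14, 15]. The ball $\mathcal B(z,\delta)$ is a union of $2^d$ cubes of diameter $\delta$, and each such cube lies in $\mathcal B(x,\delta)$ for each of its points $x$. Hence
$$\int_{\mathcal B(z,\delta)}\frac{Q(dx)}{Q(\mathcal B(x,\delta))}\le2^d.$$
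By Definition 1, every Borel set $T$ then satisfies
$$\mathbb P(Z\in T)=\frac1{Q(F)}\int_T\int_{F\cap\mathcal B(z,\delta)}\frac{Q(dx)}{P(\mathcal B(x,\delta))}\,P(dz)\le\frac{2^dP(T)}{C_\alpha\delta^\alpha Q(F)}.$$

Choose an arm $a$ with $\mathbb P(a^*(Z)=a)\ge1/K$, and let $\Gamma$ be the law of $(X,Z)$ given this event. By (6),
$$\Gamma(Z\in S)\le\frac{C(N_a(S)+u)}{N\delta^\alpha Q(F)}\qquad(S\in\mathcal S).\tag{10}$$

*Step 3: a likely set with few observations.* We find $S\in\mathcal S$ such that
$$N_a(S)\le k'\qquad\text{and}\qquad\Gamma(Z\in S)\ge\frac1{m(m+1)}.\tag{11}$$
If $J$ is not $a$-heavy, take $S=J^*$.

Otherwise, draw $m+1$ independent pairs $(X_j',Z_j)_{j=0}^m$ from $\Gamma$. The $m+1$ evaluation maps $p\mapsto p(Z_j)$ on polynomials of degree at most $\ell$ are linearly dependent. Divide a dependence relation by its coefficient of largest modulus. This writes one map as a combination of the others with coefficients in $[-1,1]$, in the manner of a barycentric spanner [3]. By exchangeability, with probability at least $1/(m+1)$,
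$$|p(Z_0)|\le\sum_{j=1}^m|p(Z_j)|\quad\text{for all polynomials }p\text{ of degree at most }\ell.\tag{12}$$

By Fubini's theorem, we can fix a value $(x_0,z_0)$ of the pair with index $0$ such that $x_0\in F$, $\|z_0-x_0\|\le\delta$, $a^*(z_0)=a$, and (12) has conditional probability at least $1/(m+1)$.

By (i), $\Delta_a(x_0)\le\epsilon$. Since $x_0\in U(\epsilon,k)$, some $g\in\mathcal G_a$ has $g(x_0)\ge\epsilon$. Let $p$ be its Taylor polynomial at $x_J$. By (ii) and the choice of $h$,
$$p(z_0)\ge\epsilon-2\tau\ge2m\tau.$$

Set $S=J^*\cap\{|p|\ge2\tau\}$. On the event (12), at least one of $Z_1,\dots,Z_m$ lies in $S$, so a union bound gives the second part of (11). On $S$ we have $|g|\ge\tau$, so (7) gives the first part.

Combining (10) and (11),
$$Q(U(\epsilon,k)\cap J)\le C\,\frac{k+u}{N}\,\delta_J^{-\alpha}.$$
Summing over $J$ and applying (8) completes the proof. □

### B.3 Proof of Theorem 1(a) and (b)

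*Step 1: resolved arms have small width.* This step is the duality between linear estimation and the modulus of continuity [6]. Write $\mathbf g=(g(X_t))_{t\in\mathcal I_a}$. By the symmetry of $\mathcal H$ and the minimax theorem,
$$\begin{aligned}\inf_w\big\{\mathrm{bias}_a(x,w)+\epsilon\sqrt k\,\|w\|_2\big\}&=\inf_w\ \max_{g\in\mathcal H,\ \|v\|_2\le\epsilon\sqrt k}\big\{g(x)-\langle w,\mathbf g-v\rangle\big\}\\&=\max_{g\in\mathcal G_a}g(x).\end{aligned}$$
The exchange is valid because the objective is affine in each argument and the maximum is over a compact convex set.

If $a$ is not unresolved at $x$, the right side is less than $\epsilon$. Then some $w$ has $\mathrm{bias}_a(x,w)\le\epsilon$ and $\|w\|_2\le k^{-1/2}$. Choose $k=k(\epsilon)$ so that $\psi(\sigma/\sqrt k)=\epsilon$. We obtain $W_a(x)\le2\epsilon$.

*Step 2: pessimism.* For $y\in G$ and every arm $a$,
$$f_a(y)-2W_a(y)-\xi(y)\le f_a^{\rm LCB}(y)\le f_a(y)+\xi(y).$$
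Rounding changes each $f_a$ and each $W_a$ by at most $1/n$. Hence the loss $R(x)\equiv\Delta_{\widehat\pi(x)}(x)$ satisfies
$$R(x)\le\min_a\{\Delta_a(x)+2W_a(x)\}+2\xi(\bar x)+4/n.$$
Together with Step 1, this shows that for $\epsilon\in[1/n,1]$,
$$\{R>11\epsilon\}\subset U(\epsilon,k(\epsilon))\cup\{x:\xi(\bar x)>\epsilon\}.\tag{13}$$

Let $\eta\in[1/n,1]$, and let $\epsilon_j=2^j\eta$ for those $j\ge0$ with $\epsilon_j\le1$. We have $R\le2$ and $\{0<R\le v\}\subset\mathcal M(v)$. Split the range of $R$ into $(0,11\eta]$ and the intervals $(11\epsilon_j,22\epsilon_j]$. On the event (6), Proposition 1 and (13) give
$$\mathrm{SubOpt}(\widehat\pi;Q)\lesssim\eta^{1+\gamma}+\sum_j\frac{k(\epsilon_j)+u}{N}\,\epsilon_j^{1-D}+\sum_j\epsilon_j\,Q\big(\mathcal M(22\epsilon_j)\cap\{\xi(\bar x)>\epsilon_j\}\big).\tag{14}$$

*Step 3: part (a).* Here $\eta=N^{-1/(2+\gamma+D)}$ and $k(\epsilon)=\sigma^2/(\eta\epsilon)$. Take $u=\log(eN)$, so that $u\lesssim1/\eta\lesssim k(\epsilon_j)$. Since $D>0$, the first sum in (14) is at most
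$$\frac{C}{N\eta}\sum_j\epsilon_j^{-D}\lesssim\frac{\eta^{-1-D}}{N}=\eta^{1+\gamma}.$$
The sets $\mathcal M(v)$ are deterministic. By Fubini's theorem and Lemma 1, the expectation of the second sum is at most
$$C\sum_j\epsilon_j^{1+\gamma}e^{-2^{j+1}}\lesssim\eta^{1+\gamma}.$$
The event on which (6) fails contributes at most $6/(eN)\lesssim\eta^{1+\gamma}$. Since $\eta^{1+\gamma}=N^{-\mathsf r}$, part (a) follows.

*Step 4: part (b).* Take $u=u_n$, which is of order $\log n$ and at least $\log(eN)$. With probability at least $1-2n^{-2}$, both (6) holds and $\xi$ vanishes on $G$. This event does not involve $Q$, $\alpha$ or $\gamma$.

Given these, set $\eta=(u_n/N)^{1/(2+\gamma+D)}\ge1/n$. This number enters only the analysis. If $\eta>1$, the claim is trivial. Otherwise, apply (14) with $k(\epsilon)=2\sigma^2u_n/\epsilon^2$. The second sum is zero, and the first is at most $Cu_n\eta^{-1-D}/N=C\eta^{1+\gamma}$. □

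## C Proofs of the Lower Bound and Example 1

We use Assouad's method [18]. Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that is supported in $(-\frac12,\frac12)^d$ and equals one on $[-\frac14,\frac14]^d$.

Let $x_1,\dots,x_M\in\mathcal X$ have pairwise distances at least $h$, where $h\in(0,1]$ need not be dyadic. Put $\varphi_j(x)=\varphi((x-x_j)/h)$ and $\epsilon=c_1h^\beta$. Given a nonnegative $f_0\in\mathcal H$, define for $\omega\in\{\pm1\}^M$
$$f_1^\omega=\epsilon\sum_j\omega_j\varphi_j,\qquad f_a\equiv-1\quad(a\ge2).$$
The bumps have disjoint supports, so $f_1^\omega\in\mathcal H$ for a small constant $c_1\le1/2$. The noise is $\mathcal N(0,\sigma^2)$.

On $\{f_0\le\epsilon\}$, the logging policy plays arm $1$ with probability $\zeta$ and arm $0$ otherwise. Elsewhere it plays arm $0$. Arm $1$ can be optimal only on $\{f_0\le\epsilon\}$. Since $\zeta\le1/2$, every optimal arm has propensity at least $\zeta$. Thus Assumptions 1–3 hold for every $\omega$.

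**Lemma 5.** *Suppose that $P(\varphi_j>0,\ f_0\le\epsilon)\le\sigma^2/(4N\epsilon^2)$ for every $j$. Let $T_j=\{\varphi_j=1,\ f_0=0\}$. Then every learner satisfies*
$$\max_\omega\mathbb E_\omega\mathrm{SubOpt}(\widehat\pi;Q)\ge\frac\epsilon4\sum_jQ(T_j).$$

*Proof.* If two sign vectors differ only in coordinate $j$, the Kullback–Leibler divergence between their data laws is
$$\frac{2N\epsilon^2}{\sigma^2}\int_{\{f_0\le\epsilon\}}\varphi_j^2\,dP\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

For $x\in T_j$, view $\mathbf 1\{\widehat\pi(x)=1\}$ as a test of $\omega_j=1$. Its error probability, averaged over uniform $\omega$, is at least $1/4$. Each error costs at least $\epsilon$. Integrating over $Q$ proves the lemma. □

*Proof of Theorem 1(c).* Let $r_0=2^{-1/\alpha}$ if $\alpha>0$, and $r_0=1$ if $\alpha=0$. Let $h=r_0/q$ for an integer $q$, and let $x_*=(r_0,\dots,r_0)$. We use one of two constructions.

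*Interior construction, for $\alpha(\beta-1)\le1$.* This follows the idea of [14] of placing most source mass where the bumps vanish. Let the $x_j$ be the centers of the $M=q^d$ cubes of side $h$ that tile $[0,r_0]^d$. Take
$$f_0=0,\qquad\delta=h/2.$$

*Boundary construction, for $\alpha(\beta-1)>1$.* Here most source mass is placed where arm $1$ is not logged. Let the $x_j$ be the centers of the $M=q^{d-1}$ cubes of side $h$ that tile the face $\{0\}\times[0,r_0]^{d-1}$. For $d=1$, this is the single point $0$. Take
$$f_0(x)=c_2\,x^{(1)}(r_0-x^{(1)})^2,\qquad\delta=\frac{8\epsilon}{c_2r_0^2},$$
with $c_2>0$ small enough that $f_0\in\mathcal H$. For $q$ at least a constant $q_0$, we have $\delta\le r_0/2$. Then $f_0\ge2\epsilon$ on $\{x^{(1)}=\delta\}$.

In both cases, let $Q_0$ be uniform on the points $x_j$, and let $Q_1$ be uniform on the points $x_j+\delta e_1$, where $e_1$ is the first coordinate vector. Let $Q_*$ be the point mass at $x_*$. With $\mu=\epsilon^\gamma/2$, set
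$$Q=(1-\mu)Q_*+\mu Q_0,\qquad P=(1-\mu)Q_*+\mu\big(\delta^\alpha Q_0+(1-\delta^\alpha)Q_1\big).$$

*The transfer condition holds with constant one.* If $\alpha=0$, then $P=Q$. Let $\alpha>0$, and let $\mathcal B$ be a ball of radius $r\le1$ centered in $\mathrm{supp}(Q)$. If $r\ge r_0$, then $P(\mathcal B)=1$. Otherwise $r^\alpha\le1/2$, and there are three cases.

- If the center is $x_*$, then $P(\mathcal B)\ge1-\mu\ge r^\alpha$.
- If the center is $x_j$ and $r\le\delta$, then $P(\mathcal B)\ge\delta^\alpha Q(\mathcal B)\ge r^\alpha Q(\mathcal B)$.
- If the center is $x_j$ and $r>\delta$, it suffices to show $Q_1(\mathcal B)\ge Q_0(\mathcal B)/2$. In the boundary construction, the two masses are equal. In the interior construction, consider the atoms of $Q_0$ in $\mathcal B$ along one line parallel to $e_1$. At most one leaves $\mathcal B$ under the shift, and the one with first coordinate $x_j^{(1)}$ stays. So at least half of them stay.

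*The margin condition holds with constant one.* On $\mathrm{supp}(Q)$, the only gap in $(0,1)$ is $\epsilon$, and it occurs on a set of mass $\mu\le\epsilon^\gamma$.

*Choice of $h$.* The only atom of $P$ in $\{\varphi_j>0,\ f_0\le\epsilon\}$ is $x_j$, which has mass $\mu\delta^\alpha/M$. In the interior construction, $\delta^\alpha/M\asymp h^{d+\alpha}$. In the boundary construction, $\delta^\alpha/M\asymp h^{d+\alpha\beta-1}$. In each case, this is of order $\epsilon^D$.

The hypothesis of Lemma 5 therefore holds once $N\epsilon^{2+\gamma+D}\le c$. Choose the smallest $q\ge q_0$ with this property, where $q_0=1$ in the interior construction. Since $N\ge1$, we have $\epsilon\asymp N^{-1/(2+\gamma+D)}$. Each $x_j$ lies in $T_j$, so Lemma 5 gives the lower bound $\epsilon\mu/4\asymp N^{-\mathsf r}$. □

*Proof of Example 1.* For $x$ on the face and $r\le1$, we have $P(\mathcal B(x,r))=r^\alpha Q(\mathcal B(x,r))$. Hence $\kappa(P,Q)\le\alpha$.

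For the lower bound, take $f_0(x)=x^{(1)}$ and $h=1/q$. Let the $x_j$ be the centers of the cubes of side $h$ that tile the face. Then
$$P(\varphi_j>0,\ f_0\le\epsilon)\le\epsilon^\alpha h^{d-1},\qquad\sum_jQ(T_j)\ge2^{1-d}.$$
So Lemma 5 applies with $h\asymp N^{-1/(2\beta+d-1+\alpha\beta)}$ and gives the stated bound.

Now suppose both arms have propensity at least $\zeta$, and run Algorithm 1 with $\psi_{\rm ad}$. The proof of Lemma 4 does not use the optimality of $a^*$, so it applies to both constant policies. Thus, with probability $1-O(n^{-2})$, the function $\xi$ vanishes on $G$ and $NP(S)\le C(N_a(S)+u_n)$ for both arms and all $S\in\mathcal S$.

Let $k=2\sigma^2u_n/\epsilon^2$. Suppose that $g\in\mathcal G_a$ has $g(x)\ge\epsilon$ at a point $x$ of the face, and let $p$ be its Taylor polynomial at $x$. Take a cube $J\subset\mathcal X$ with vertex $x$ and side $h=c_3\epsilon^{1/\beta}\le1/2$. Then $P(J)=h^{\alpha+d-1}$, and $P(\cdot\mid J)$ is an affine image of $P$.

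Equivalence of norms on polynomials and the Paley–Zygmund inequality give $P(|p|\ge2c\epsilon\mid J)\ge c$, with $c$ independent of $c_3$. For small $c_3$, we have $|g|\ge c\epsilon$ on $S=J\cap\{|p|\ge2c\epsilon\}$, so $N_a(S)\le k/c^2$. It follows that $Nh^{\alpha+d-1}\lesssim u_n/\epsilon^2$.

This fails for $\epsilon=C(u_n/N)^{\beta/(2\beta+d-1+\alpha)}$ with $C$ large. We may assume that this $\epsilon$ is at most one. Then $U(\epsilon,k)$ misses the face, and (13) gives $\mathrm{SubOpt}(\widehat\pi;Q)\le11\epsilon$. □

**Remark 1 (Coverage above One Half).** Let $K=2$, $\beta\le1$ and $\gamma=0$, and fix $\zeta>1/2$. Consider the policy that plays the action logged most often in $\mathcal B(x,h)$.

If $|f_1(x)-f_0(x)|>2h^\beta$, then $a^*$ is constant on this ball. By Chernoff's bound, the vote then errs with probability at most $\exp(-c_\zeta nP(\mathcal B(x,h)))$, where $c_\zeta=1-2\sqrt{\zeta(1-\zeta)}>0$. The covering argument in the proof of Proposition 1 gives $\int Q(dx)/P(\mathcal B(x,h))\lesssim h^{-d-\alpha}$.

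The expected sub-optimality is therefore $O\big(h^\beta+h^{-d-\alpha}/(c_\zeta n)\big)$, which is $O(n^{-\beta/(\beta+d+\alpha)})$ for the best $h$. This is faster than $n^{-\mathsf r}$, so Theorem 1(c) does not extend to any fixed $\zeta>1/2$.
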